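\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square-Root Law for Signaling in the Computation Offloading Game with Private Channel Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
In Chen's decentralized computation offloading game, mobile users reach a Nash equilibrium through a sequence of slots in which they measure interference and exchange short messages. In this paper, we ask how few slots any such mechanism can use. We consider $N$ users whose received powers and interference thresholds are private $\beta$-bit integers. In each slot the base-station measures exactly the total power of fixed-power pilots, every user sends $b$ bits, and one user sends a message of any length. We show that every randomized mechanism needs $\Omega(\sqrt{\min\{N,\beta\}/b})$ slots in the worst case to reach an exact pure Nash equilibrium. We then design a mechanism that, if the users follow it, reaches one in $O(\sqrt{\min\{\beta,N\log(N\beta)\}/b}+\log^{4}(N\beta))$ expected slots. For $b\log^{8}N\le\beta\le N$, the optimal number of slots is therefore $\Theta(\sqrt{\beta/b})$, and we show that it becomes $\Theta(\beta/b)$ without pilots. In this range, interference measurement gives exactly a quadratic saving.
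\end{abstract}}

\maketitle
\allowdisplaybreaks

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to the cloud. When many devices share one wireless channel, each upload slows down the others, so the right decision for one user depends on the decisions of the rest. Chen \cite{chen15} modeled this situation as a game and proved that it always has a pure Nash equilibrium.

The practical appeal of the game lies in the way an equilibrium is found. A centralized scheduler would collect the transmission power, channel gain and task parameters of every user. In the mechanism of \cite{chen15}, these parameters stay on the devices. Users who intend to offload transmit pilots, the base-station reports the resulting interference, and one dissatisfied user per slot changes its decision. In the simulations of \cite{chen15}, this saves most of the control messages, and the number of slots grows linearly with the number of users $N$.

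How much faster could a mechanism be with the same means? Changing one decision per slot is a design choice. A different mechanism could update many users at once, let all users send control bits in parallel, and use the pilots to probe arbitrary groups. Since one exact measurement can carry as many bits as a channel gain, and an equilibrium can be verified in two slots, it is not clear that many slots are ever necessary.

In this paper, we show that the limit is a square root. We assume that received powers and thresholds are private $\beta$-bit integers and that pilots have fixed power. In each slot, every user sends $b$ bits and one user may send an unrestricted message. The goal is an exact pure equilibrium. Our results are the following.
\begin{itemize}
\item \emph{Lower bound for all mechanisms}: We construct a distribution of offloading games on which every mechanism needs $\Omega(\sqrt{\min\{N,\beta\}/b})$ slots, even to succeed with a probability that is exponentially small in this quantity. The bound allows randomization, simultaneous updates, noiseless measurement, and unlimited computation and downlink capacity.
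\item \emph{Nearly matching mechanism}: We give a mechanism, coordinated by the base-station, that takes $O(\sqrt{\min\{\beta,N\log(N\beta)\}/b}+\log^{4}(N\beta))$ expected slots on every such game, provided that the users follow it. It is optimal up to a constant factor when $b\log^{8}N\le\beta\le N$.
\item \emph{Value of interference measurement}: We show that mechanisms without pilots need $\Omega(\min\{N,\beta\}/b)$ slots. For example, with one-bit control messages and $N$-bit parameters, the optimal number of slots is $\Theta(N)$ without pilots and $\Theta(\sqrt N)$ with them.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:lower} presents the lower bounds and Section \ref{sec:mech} the mechanism. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

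Earlier analyses of the offloading game concern particular update rules. Chen in \cite{chen15} proved finite convergence by a potential function. That mechanism starts with all users offloading, so it takes $N$ iterations already when nobody should offload. Chen \emph{et al.} in \cite{chen16} extended the game to several channels and gave a pseudo-polynomial convergence bound for integer parameters. The single-channel game is a weighted congestion game with two resources and player-specific costs, a class for which Milchtaich in \cite{milchtaich} proved the finite improvement property. Siialov \emph{et al.} in \cite{siialov} recently found equilibria of a related two-resource class by sweeping through the players in a suitable order. Our mechanism is also built on an ordered sweep, and its new feature is that it executes many steps of the sweep in one slot.

Lower bounds for arbitrary procedures come from communication complexity. Hart and Mansour in \cite{hart} used it to study uncoupled equilibrium procedures. Babichenko and Rubinstein in \cite{babichenko} showed that general potential games with $N$ players and two actions require $2^{\Omega(\sqrt N)}$ bits. Their players hold very large payoff tables, whereas a user of the offloading game holds two numbers. Dobzinski \emph{et al.} in \cite{dobzinski} and Assadi in \cite{assadi} showed that efficient allocation requires interaction. We know of no earlier nontrivial lower bound for arbitrary mechanisms in the offloading game with interference measurement.

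We borrow several ideas. The hard game is a superincreasing knapsack, and Karloff and Ruzzo in \cite{karloff} showed that such knapsacks can encode sequential computation. We use modular subset sums as hash functions, as did Impagliazzo and Naor in \cite{impagliazzo}. The proof resembles the pointer-chasing bounds of Nisan and Wigderson in \cite{nw}, but our inputs are correlated through a planted solution, which requires a separate argument. Controlling a short message by considering many challenges at once is familiar from lower bounds against preprocessing, e.g., \cite{chung}. In the mechanism, comparing long numbers through fingerprints of their prefixes follows Nisan \cite{nisan}, and sorting uses Batcher's network \cite{batcher}.

\section{System Model}\label{sec:model}

\subsection{Offloading Model}

We recall the game of \cite{chen15}. Each user $n\in\{1,\dots,N\}$ either computes locally, at a fixed overhead, or offloads. Its \emph{weight} $w_n=P_nH_{n,s}$ is its transmission power times its channel gain. For a set $S$ of users, let $w(S)=\sum_{n\in S}w_n$. If $S$ is the set of offloading users, then user $n\in S$ has spectral efficiency
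\[
\log_2\Big(1+\frac{w_n}{\omega_n+w(S)-w_n}\Big),
\]
where $\omega_n$ is its background interference. Its overhead strictly decreases with this efficiency. Let $\rho_n>0$ be the efficiency at which the two options have equal overhead. As shown in \cite[Lemma 1]{chen15}, the user prefers to offload when the interference from other users is below the \emph{threshold} $L_n=w_n/(2^{\rho_n}-1)-\omega_n$, and prefers local computing when it is above. Thus $S$ is a (pure) Nash equilibrium if and only if
\begin{equation}\label{eq:ne}
\begin{aligned}
w(S)-w_n&\le L_n&&\text{for all }n\in S,\\
w(S)&\ge L_n&&\text{for all }n\notin S.
\end{aligned}
\end{equation}

For $N,\beta\ge2$, let $\mathcal G(N,\beta)$ be the class of games with integer parameters $1\le w_n<2^\beta$ and $-1\le L_n<2^\beta$. Every such choice occurs in the model of \cite{chen15}. Indeed, $\rho_n$ is proportional to the input size of the task, so with $\omega_n=2$ a suitable input size gives any threshold above $-2$. Initially, only user $n$ knows $(w_n,L_n)$.

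\subsection{Signaling Model}

Fix an integer $b\ge1$.

\begin{defn}
A \emph{mechanism} proceeds in slots, each consisting of three steps.
\begin{enumerate}
\item The base-station broadcasts any message and names one user as the \emph{speaker}.
\item Simultaneously, every user sends a control message of $b$ bits and chooses whether to transmit a pilot at its power $P_n$. The speaker also sends a message of any length.
\item The base-station receives all messages with the identities of their senders, and learns the exact total weight of the users who transmitted pilots.
\end{enumerate}
After the last slot, the base-station makes a final broadcast and each user chooses whether to offload. A user's actions may depend on its index, its parameters, all earlier broadcasts and a shared random string. The mechanism \emph{succeeds} if the decisions satisfy (\ref{eq:ne}).
\end{defn}

Private coins can be regarded as parts of the shared string. One iteration of the mechanism of \cite{chen15} takes two slots with $b=1$: one for the pilots, and one in which dissatisfied users identify themselves and the shared string supplies their backoff times. Direct reporting of all parameters takes $\min\{N,\lceil(2\beta+1)/b\rceil\}$ slots.

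\section{Lower Bound on the Number of Slots}\label{sec:lower}

In this section, we arrange the users in layers so that the low-order digits of the weights in one layer determine the equilibrium decisions of the next.

\subsection{Game Construction}

Fix integers $k\ge21$ and $d\ge2$, and a prime $p$ with $3^k<p<2\cdot3^k$, which exists by Bertrand's postulate. We identify $\F_p$ with $\{0,\dots,p-1\}$. Let $X=\{0,1\}^k\setminus\{0\}$, and for $x\in X$ define
\[
[x]=\sum_{i=1}^k3^{i-1}x_i.
\]
These numbers are distinct and lie strictly between $0$ and $p/2$.

Let $x_1=(1,\dots,1)$, and draw $x_2,\dots,x_d$ independently and uniformly from $X$. Given these vectors, independently for each $l<d$, draw a \emph{key} $h_l\in\F_p^k$ uniformly subject to
\begin{equation}\label{eq:plant}
\ip{h_l}{x_l}+[x_{l+1}]\equiv0\pmod p.
\end{equation}
We denote this distribution by $\mu$.

Set $u_d=2$ and $u_l=8kp\,u_{l+1}$ for $l<d$. Each layer $l\in\{1,\dots,d\}$ contains
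\begin{itemize}
\item $k$ \emph{carry users}, each of weight $pu_l$;
\item $k$ \emph{digit users} $(l,1),\dots,(l,k)$, where $(l,i)$ has weight $3^{i-1}u_l+h_{l,i}u_{l+1}$. The second term is omitted when $l=d$.
\end{itemize}
Every user has the threshold
\begin{equation}\label{eq:theta}
L_n=Q-\frac{w_n}{2},\quad\text{where }Q=[x_1]u_1+kp\sum_{l=1}^du_l.
\end{equation}
To obtain more than $2kd$ users, we add users with $w_n=1$ and $L_n=-1$, who offload in no equilibrium. The only private information is the key entry $h_{l,i}$ held by digit user $(l,i)$.

\subsection{Game Property}

We first show that every equilibrium reveals the hidden vectors.

\begin{lem}\label{lem:game}
If $\min\{N,\beta\}\ge2kd$, then the game belongs to $\mathcal G(N,\beta)$ for every choice of keys. If the keys satisfy (\ref{eq:plant}), then in every Nash equilibrium digit user $(l,i)$ offloads if and only if $x_{l,i}=1$.
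\end{lem}

The proof is in Section \ref{pf:game}. Once $x_l$ is known, a single measurement reveals $x_{l+1}$, so about $d$ slots suffice for this game. Alternatively, the users can report all keys in $O(k/b)$ slots. We will show that, when these two quantities are balanced, no mechanism does substantially better. The reason is that a message much shorter than a key helps to predict very few of its subset sums.

\begin{defn}
Fix an integer $m\ge1$. For a nonempty $A\subseteq\F_p^k$ and $x\in X$, a value $v\in\F_p$ is \emph{heavy} for $(A,x)$ if a uniform $h\in A$ satisfies $\ip hx\equiv v$ with probability greater than $2^{m+1}/p$. For $h\in\F_p^k$, let $Z_A(h)$ be the number of $x\in X$ such that $\ip hx \bmod p$ is heavy for $(A,x)$.
\end{defn}

\begin{lem}\label{lem:leak}
Partition $\F_p^k$ into at most $2^{m^2-k}$ cells, and let $A(h)$ be the cell containing $h$. For uniform $h\in\F_p^k$,
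\[
\E\,Z_{A(h)}(h)\le2^{2m+2}.
\]
\end{lem}

The proof is in Section \ref{pf:leak}. An average key is consistent with about $4^k/p$ pairs $(x_l,x_{l+1})$. This number is exponential in $k$, and it is far larger than the bound of Lemma \ref{lem:leak} when $m$ is a small fraction of $k$. A layer is therefore unlikely to say much about the true pair until a neighboring layer has done so. Knowledge then spreads by at most one layer per slot, which gives our main result.

\begin{thm}\label{thm:lower}
Suppose that
\[
T=\Big\lfloor\tfrac1{126}\sqrt{\min\{N,\beta\}/b}\Big\rfloor\ge1.
\]
There is a distribution on $\mathcal G(N,\beta)$ on which every mechanism with fewer than $T$ slots succeeds with probability at most $2^{-100bT}$. In particular, a mechanism that always succeeds uses at least $T/2$ expected slots on some game in $\mathcal G(N,\beta)$.
\end{thm}

The proof is in Section \ref{pf:lower}. We have not optimized the constants. The same construction with two layers shows what is lost when the interference cannot be measured.

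\begin{thm}\label{thm:nopilot}
Suppose that $k=\lfloor\min\{N,\beta\}/4\rfloor\ge21$ and $T=\lfloor k/(2b)\rfloor\ge1$. There is a distribution on $\mathcal G(N,\beta)$ on which every mechanism that uses no pilots and fewer than $T$ slots succeeds with probability at most $2^{2-k/2}$.
\end{thm}

The proof is in Section \ref{pf:nopilot}.

\section{Square-Root Offloading Mechanism}\label{sec:mech}

We now give a mechanism for all games in $\mathcal G(N,\beta)$. Throughout this section, $\Lambda=\log_2(N\beta)$.

\subsection{Mechanism Design}

Call $C_n=L_n+w_n$ the \emph{capacity} of user $n$. This is the largest total weight that the user tolerates while offloading. An equilibrium can be found by visiting the users in order of decreasing capacity and admitting each one that fits. To speed up this sweep, all users first send short sketches of their parameters in parallel. The base-station then predicts many steps from the sketches and corrects the prediction with a measurement. Algorithm \ref{alg} gives the outline.

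\subsubsection{Sorting}

The parties share a random prime $q$ of $O(\Lambda)$ bits. If the base-station knows an integer $t$ modulo $q$, it can \emph{test $t$ with bound $J<q/2$} as follows. If some $t'\in[-J,J]$ is congruent to $t$, it concludes that $t=t'$. Otherwise it concludes that $|t|>J$. In Lemmas \ref{lem:sort}--\ref{lem:two} we assume that all such conclusions are correct. Errors are handled in the proof of Theorem \ref{thm:upper}.

\begin{lem}\label{lem:sort}
In $O(\Lambda^4)$ slots, the base-station can relabel the users so that $C_1\ge\dots\ge C_N$. Let $\Delta_n=C_n-C_{n+1}$ and $\Delta_N=0$. Within the same bound, it learns which $\Delta_n$ are zero, and for every positive $y$ among the $w_n$ and $\Delta_n$ it learns a power of two $\hat y\ge1$ with $\hat y\le y\le4\hat y$.
\end{lem}

The proof is in Section \ref{pf:sort}. We use these labels from now on.

\subsubsection{Prediction and Repair}

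For a set $A$ of users, write $A_{<n}=\{i\in A:i<n\}$.

\begin{defn}
A pair $(j,S)$ with $S\subseteq\{1,\dots,j\}$ is a \emph{checkpoint} if $w(S)\le C_n$ for all $n\in S$, and $w(S)>L_n$ for all other $n\le j$. Its \emph{gap} is $C_{j+1}-w(S)$ if $j<N$, and $0$ if $j=N$.
\end{defn}

The pair $(0,\varnothing)$ is a checkpoint. If a checkpoint has gap at most $0$, then $S$ is a Nash equilibrium, because $w(S)\ge C_n>L_n$ for all $n>j$. The base-station obtains $w(S)$ and the gap in one slot, by requesting pilots from $S$ and naming user $j+1$ as the speaker.

\begin{defn}
A \emph{proposal} at a checkpoint $(j,S)$ is a pair $(j',A)$ with $j\le j'\le N$ and $A\subseteq\{j+1,\dots,j'\}$. Users in $A$ are \emph{accepted}, and the other users of this range are \emph{rejected}. The \emph{slack} of a user $n$ in the range is
\[
\sigma_n=L_n-w(S)-w(A_{<n}).
\]
The proposal is \emph{admissible} if $\sigma_n\ge0$ for every accepted user and $\sigma_n\le w_n$ for every rejected user.
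\end{defn}

An admissible proposal may reject a user who barely fits. This is harmless if later users take up the room. The base-station therefore measures $W=w(S\cup A)$, and a rejected user \emph{complains} only if $L_n\ge W$.

\begin{lem}\label{lem:repair}
Let $(j',A)$ be admissible. If nobody complains, then $(j',S\cup A)$ is a checkpoint. If $n$ is the first user who complains, then $\sigma_n\ge0$, and $(n,S\cup A_{<n}\cup\{n\})$ is a checkpoint with total weight $C_n-\sigma_n\ge W$ and gap at most $\sigma_n$.
\end{lem}

The proof is in Section \ref{pf:repair}. We next give two rules for producing proposals.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{draw} $q$, \textbf{sort} the users, and \textbf{collect} the sketches.
\State \textbf{set} $(j,S)=(0,\varnothing)$ and \textbf{obtain} the gap $g$.
\While{$g>0$}
\State \textbf{compute} a proposal $(j',A)$ by the chosen rule.
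\State \textbf{measure} $w(S\cup A)$ and \textbf{collect} the complaints.
\If{nobody complains}
\State \textbf{set} $(j,S)=(j',S\cup A)$.
\Else
\State \textbf{let} $n$ be the first user who complains.
\State \textbf{set} $(j,S)=(n,S\cup A_{<n}\cup\{n\})$.
\EndIf
\State \textbf{obtain} $w(S)$ and the gap $g$.
\EndWhile
\State \textbf{verify} (\ref{eq:ne}), and \textbf{restart} if it fails.
\end{algorithmic}
\caption{\label{alg}Square-root offloading mechanism}
\end{algorithm}

\subsubsection{Leading-Digit Rule}

Fix an integer $\tau\ge3$ and let $\eta=2^{-\tau}$. The sketches give the base-station an estimate $\tilde y\in[y,(1+\eta)y]$ of every $y$ among the $w_n$ and $\Delta_n$. At a checkpoint $(j,S)$ with gap $g>0$, it sets $\gamma=g$ and visits $n=j+1,j+2,\dots$ as long as $n\le N$ and $\gamma>2\eta g$. If $\tilde w_n\le\gamma$, it accepts $n$ and subtracts $\tilde w_n$ from $\gamma$. In either case it then subtracts $\tilde\Delta_n$. The last user visited is $j'$.

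\begin{lem}\label{lem:one}
The leading-digit rule needs a sketch of $O(\tau)$ bits from each user. Its proposals are admissible, and the loop of Algorithm \ref{alg} takes $O(\beta/\tau+1)$ slots.
\end{lem}

The proof is in Section \ref{pf:one}.

\subsubsection{Fingerprint Rule}

When $\beta$ is much larger than $N$, we examine only the scales that occur in the game. Divide the users into consecutive blocks of $K\le N$ users, the last of which may be shorter. For a block, let $Y$ be the list of the at most $2K$ positive numbers among its $w_n$ and $\Delta_n$. For each $y\in Y$, put $\lambda_y=\hat y/(4K)$. The sketch of user $n$ consists of $\lfloor w_n/\lambda_y\rfloor$ and $\lfloor L_n/\lambda_y\rfloor$ modulo $q$, for all $y$ in the list of its block.

At a checkpoint $(j,S)$, the base-station visits the users from $j+1$ to the end of that user's block. At user $n$, for each $y\in Y$, it tests
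\[
t_y=\Big\lfloor\frac{L_n}{\lambda_y}\Big\rfloor-\Big\lfloor\frac{w(S)}{\lambda_y}\Big\rfloor-\sum_{i\in A_{<n}}\Big\lfloor\frac{w_i}{\lambda_y}\Big\rfloor
\]
with bound $65K^2$. Since $|t_y-\sigma_n/\lambda_y|\le K$, there are three outcomes.
\begin{itemize}
\item If $|t_y|\le K$, then $y>|\sigma_n|$, and we call $y$ \emph{large}.
\item If $|t_y|>65K^2$, then $y\le|\sigma_n|/(4K)$, and we call $y$ \emph{small}.
\item Otherwise $\sigma_n$ is nonzero and has the sign of the known number $t_y$, and we call $y$ \emph{decisive}.
\end{itemize}
If some $y$ is decisive, then $n$ is accepted exactly when $\sigma_n>0$. If none is, then $n$ is accepted exactly when $w_n$ is small.

Finally, the base-station checks the accepted users. For $n\in A$ we have $\sigma_n=C_n-w(S\cup A_{<n}\cup\{n\})$, so the slacks decrease along $A$. Whether one given slack is negative can be found in two slots, by a measurement and a reply. The base-station checks the last member of $A$, if there is one. If its slack is negative, the base-station finds the first $n_0\in A$ with negative slack by binary search, and \emph{truncates} the proposal to $(n_0-1,A_{<n_0})$.

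\begin{lem}\label{lem:two}
The fingerprint rule needs a sketch of $O(K\Lambda)$ bits from each user. Its proposals are admissible, and the loop of Algorithm \ref{alg} takes $O(N/K+\log N)$ slots.
\end{lem}

The proof is in Section \ref{pf:two}. Its main point is that a block never needs more than one repair.

\subsection{Performance Analysis}

Longer sketches take more slots to collect but leave fewer iterations. Balancing the two costs and choosing the better rule gives the following bound.

\begin{thm}\label{thm:upper}
There is a mechanism that, when all users follow it, reaches a Nash equilibrium of every game in $\mathcal G(N,\beta)$ with probability one, in an expected number of slots
\[
O\Big(\sqrt{\min\{\beta,\,N\log(N\beta)\}/b}+\log^4(N\beta)\Big).
\]
\end{thm}

The proof is in Section \ref{pf:upper}. The bound exceeds that of Theorem \ref{thm:lower} by at most a factor $O(\sqrt\Lambda)$ and an additive term $O(\Lambda^4)$. When $b\log^8N\le\beta\le N$, both losses disappear. Together with Theorem \ref{thm:nopilot} and direct reporting, this gives the following.

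\begin{cor}
Let $N\to\infty$ with $b\log^8N\le\beta\le N$. The least worst-case expected number of slots needed to reach an exact pure Nash equilibrium in $\mathcal G(N,\beta)$ is $\Theta(\sqrt{\beta/b})$. For mechanisms without pilots it is $\Theta(\beta/b)$.
\end{cor}

\section{Conclusion}\label{sec:concl}

In this paper, we study how far the slot count of decentralized computation offloading can be reduced when received powers are private and pilots have fixed power. Interference measurement and parallel control messages together give a quadratic improvement over direct reporting for $b\log^8N\le\beta\le N$, and no mechanism in our model improves on this by more than a constant factor.

The lower bound is a worst-case statement about exact equilibria, and its games have long parameters with a wide range of powers. Theorem \ref{thm:upper} shows that long parameters are necessary for any such bound. It remains open to remove the factor $\sqrt{\log(N\beta)}$ when $\beta$ is much larger than $N$, and to find the slot complexity when users may vary their pilot power and measurements have limited precision.

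\begin{thebibliography}{99}
\bibitem{chen15} X. Chen, ``Decentralized computation offloading game for mobile cloud computing,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 26, no. 4, 2015. arXiv:1404.3200.
\bibitem{chen16} X. Chen, L. Jiao, W. Li, and X. Fu, ``Efficient multi-user computation offloading for mobile-edge cloud computing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 24, no. 5, 2016. arXiv:1510.00888.
\bibitem{milchtaich} I. Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games Econ. Behav.}, vol. 13, 1996.
\bibitem{siialov} G. Siialov, A. Suzdaltsev, and I. Zhukov, ``Congestion games with resource-dependent weights and weight-scaled payoff functions,'' arXiv:2612.37137, 2026.
\bibitem{hart} S. Hart and Y. Mansour, ``How long to equilibrium? The communication complexity of uncoupled equilibrium procedures,'' \emph{Games Econ. Behav.}, vol. 69, 2010.
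\bibitem{babichenko} Y. Babichenko and A. Rubinstein, ``Communication complexity of Nash equilibrium in potential games,'' in \emph{Proc. FOCS}, 2020. arXiv:2011.06660.
\bibitem{dobzinski} S. Dobzinski, N. Nisan, and S. Oren, ``Economic efficiency requires interaction,'' in \emph{Proc. STOC}, 2014. arXiv:1311.4721.
\bibitem{assadi} S. Assadi, ``Combinatorial auctions do need modest interaction,'' in \emph{Proc. EC}, 2017. arXiv:1705.01644.
\bibitem{karloff} H. J. Karloff and W. L. Ruzzo, ``The iterated mod problem,'' \emph{Inf. Comput.}, vol. 80, 1989.
\bibitem{impagliazzo} R. Impagliazzo and M. Naor, ``Efficient cryptographic schemes provably as secure as subset sum,'' \emph{J. Cryptology}, vol. 9, 1996.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{chung} K.-M. Chung, S. Guo, Q. Liu, and L. Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{Proc. FOCS}, 2020.
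\bibitem{nisan} N. Nisan, ``The communication complexity of threshold gates,'' in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol. 1, 1993.
\bibitem{batcher} K. E. Batcher, ``Sorting networks and their applications,'' in \emph{Proc. AFIPS Spring Joint Computer Conf.}, 1968.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:game}}\label{pf:game}

The padding users never offload in equilibrium, so we ignore them. All other weights are even and at most $pu_1<Q$, so the thresholds are positive integers below $Q$. Since $16k\le(4/3)^k$ for $k\ge21$,
\[
Q\le2kp\,u_1<(8kp)^d\le(16k\,3^k)^d\le2^{2kd}.
\]
This proves the first claim.

Now assume (\ref{eq:plant}). Let $S^*$ contain the digit users with $x_{l,i}=1$ and $z_l$ carry users of each layer $l$, where $z_1=k$ and
\[
z_{l+1}=k-\frac{\ip{h_l}{x_l}+[x_{l+1}]}{p}.
\]
Here the inner product is taken over the integers. The numerator is a multiple of $p$ strictly between $0$ and $(k+1)p$, so $z_{l+1}\in\{0,\dots,k-1\}$. In $w(S^*)$, the coefficient of $u_1$ is $[x_1]+kp$ and that of every other $u_l$ is $kp$. Hence $w(S^*)=Q$.

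Group the users into classes. The carry users of a layer form one class, and each digit user forms its own. Order the classes by layer. Within layer $l$, put the carry class first, followed by $(l,k),\dots,(l,1)$. We claim that each user weighs more than twice the total weight of all later classes.

For $l<d$, the key terms of layer $l$ and all the weights of later layers sum to at most
\[
\sum_{j>l}\Big(2kp+\frac p2\Big)u_j\le\frac52kp\cdot\frac87u_{l+1}<\frac{u_l}2.
\]
For $l=d$ there are no such terms. The classes after $(l,i)$ therefore weigh less than $\frac12(3^{i-1}-1)u_l+\frac12u_l=\frac123^{i-1}u_l$. Likewise, those after the carry class weigh less than $\frac123^ku_l<\frac12pu_l$. This proves the claim.

By (\ref{eq:ne}) and (\ref{eq:theta}), an equilibrium $S$ satisfies $w(S)-Q\le w_n/2$ for $n\in S$, and $w(S)-Q\ge-w_n/2$ for $n\notin S$. Suppose that $S$ and $S^*$ contain different numbers of users from some class. Take the first such class, and let $w$ be the weight of its members. If $S$ contains more of them, then $w(S)-Q>w/2$ by the claim, and some member is in $S$. If $S$ contains fewer, then $w(S)-Q<-w/2$, and some member is outside $S$. Both cases are impossible, so $S$ and $S^*$ contain the same digit users. \qed

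\subsection{Proof of Lemma \ref{lem:leak}}\label{pf:leak}

Fix a cell $A$. Let $\lambda$ be the mean of $Z_A$ over $\F_p^k$, and $\zeta$ its mean over $A$. For $x\in X$, the inner product $\ip hx$ is uniform modulo $p$ when $h$ is uniform in $\F_p^k$. Each pair $(x,v)$ with $v$ heavy for $(A,x)$ thus contributes $1/p$ to $\lambda$ and more than $2^{m+1}/p$ to $\zeta$. Hence
\begin{equation}\label{eq:boost}
\zeta\ge2^{m+1}\lambda.
\end{equation}

We next bound the moments of $Z_A(h)$ for uniform $h\in\F_p^k$. Let $E_x$ be the event that $\ip hx \bmod p$ is heavy for $(A,x)$. Then
\[
\E Z_A^j=\sum_{y_1,\dots,y_j\in X}\Pr[E_{y_1}\cap\dots\cap E_{y_j}].
\]
Fix $y_1,\dots,y_{j-1}$. Their span over $\F_p$ projects injectively onto some set of at most $j-1$ coordinates, so it contains at most $2^{j-1}$ vectors of $X$. If $y_j$ lies outside the span, then $E_{y_j}$ is independent of $E_{y_1}\cap\dots\cap E_{y_{j-1}}$. Therefore $\E Z_A^j\le(2^{j-1}+\lambda)\E Z_A^{j-1}$, and so $\E Z_A^m\le(2^m+\lambda)^m$.

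Suppose that $|A|\ge2^{-m^2}p^k$. Jensen's inequality gives
\[
\zeta^m\le\E[Z_A^m\mid h\in A]\le2^{m^2}(2^m+\lambda)^m.
\]
With (\ref{eq:boost}), this yields $\zeta\le2^{2m}+2^m\lambda\le2^{2m}+\zeta/2$. Thus $\zeta\le2^{2m+1}$.

The remaining cells have total probability at most $2^{m^2-k}2^{-m^2}=2^{-k}$. Since $Z_A\le2^k$, they contribute at most $1$ to the expectation. The total is at most $2^{2m+1}+1\le2^{2m+2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Set $m=105bT$, $k=15m$ and $d=2T+3$. Then
\[
2kd\le15750\,bT^2\le126^2\,bT^2\le\min\{N,\beta\},
\]
so Lemma \ref{lem:game} applies. We use the distribution $\mu$. By averaging over the random string, it suffices to consider a deterministic mechanism. We pad it to $T-1$ slots and append one slot in which every user announces its decision.

\emph{Step 1: One party per key.} For $1\le l\le d-1$, let party $l$ hold $h_l$. We simulate each slot by a round in which the parties simultaneously publish messages. Party $l$ publishes
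\begin{itemize}
\item the control messages and pilot choices of its digit users, using $(b+1)k$ bits;
\item the integer sum of $h_{l,i}$ over those of them who transmit pilots, using $2k$ bits, which suffice because $kp\le4^k$;
\item the entry $h_{l,i}$ if $(l,i)$ is the speaker, and zero otherwise, using $2k$ bits.
\end{itemize}
All other users have public parameters. The transcript therefore determines everything that the base-station learns, including the measured power, and hence also its next broadcast. The simulation is defined for all keys, whether or not they satisfy (\ref{eq:plant}). In $T$ rounds each party publishes $(b+5)kT$ bits, and
\begin{equation}\label{eq:bits}
(b+5)kT+k\le7bkT=m^2.
\end{equation}

Let $\pi_r$ be the transcript of the first $r$ rounds. For a possible transcript $\pi$, let $A_l(\pi)$ be the set of keys with which party $l$ sends its recorded message in each round, given the preceding rounds of $\pi$. A tuple of keys produces $\pi$ if and only if $h_l\in A_l(\pi)$ for every $l$. Define
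\[
\psi_l(\pi)=p\cdot\Pr_{h\in A_l(\pi)}\big[\ip h{x_l}+[x_{l+1}]\equiv0\big],
\]
where $h$ is uniform in $A_l(\pi)$. This is a function of $\pi$, $x_l$ and $x_{l+1}$. Write $\boldsymbol x=(x_1,\dots,x_d)$. Given $\boldsymbol x$, the keys are independent, and each is uniform on $p^{k-1}$ points. Thus, for fixed $\pi$,
\begin{equation}\label{eq:ratio}
\mu\big[h_l\in A_l(\pi)\mid\boldsymbol x\big]=\frac{|A_l(\pi)|}{p^k}\,\psi_l(\pi).
\end{equation}

We say that layer $l$ is \emph{exposed after round $r$} if $\psi_l(\pi_r)>2^{m+1}$. Equivalently, $-[x_{l+1}] \bmod p$ is heavy for $(A_l(\pi_r),x_l)$. No layer is exposed after round $0$, because $\psi_l(\pi_0)=1$.

\emph{Step 2: Exposure needs an exposed neighbor.} For $2\le l\le d-2$ and $1\le r\le T$, let $F_{l,r}$ be the event that layer $l$ is exposed after round $r$, while neither $l-1$ nor $l+1$ is exposed after round $r-1$. We claim that
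\begin{equation}\label{eq:spread}
\mu[F_{l,r}]\le2^{7-2m}.
\end{equation}

Let $\nu$ be the distribution obtained from $\mu$ by replacing $h_{l-1},h_l,h_{l+1}$ with independent uniform elements of $\F_p^k$. Let $R$ be the event that (\ref{eq:plant}) holds for this $l$. By (\ref{eq:ratio}), the probability of any value of the triple $(\boldsymbol x,\pi_{r-1},h_l)$ under $\mu$ equals its probability under $\nu$ multiplied by
\[
\psi_{l-1}(\pi_{r-1})\,\psi_{l+1}(\pi_{r-1})\cdot p\cdot\mathbf 1_R.
\]
The messages within a round are simultaneous, so $A_l(\pi_r)$ is determined by $\pi_{r-1}$ and $h_l$. Hence the triple determines whether $F_{l,r}$ occurs. On that event, both factors $\psi$ are at most $2^{m+1}$. It follows that
\[
\mu[F_{l,r}]\le2^{2m+2}\,p\cdot\nu[R\cap H],
\]
where $H$ is the event that $\ip{h_l}{x_l} \bmod p$ is heavy for $(A_l(\pi_r),x_l)$.

Under $\nu$, the pair $(x_l,x_{l+1})$ is uniform on $X^2$ and independent of the whole tuple of keys. For given $h_l$ and $x_l$, at most one $x_{l+1}$ satisfies $R$. Therefore
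\[
\nu[R\cap H]\le|X|^{-2}\,\E_\nu Z_{A_l(\pi_r)}(h_l).
\]
Condition on all keys except $h_l$, which remains uniform. Grouping the values of $h_l$ by the resulting transcript $\pi_r$ partitions $\F_p^k$, and the cell of a transcript $\pi_r$ is exactly $A_l(\pi_r)$. With the other keys fixed, the messages of party $l$ determine the transcript. By (\ref{eq:bits}) there are at most $2^{m^2-k}$ cells, so Lemma \ref{lem:leak} bounds the expectation by $2^{2m+2}$.

Finally, $|X|\ge2^{k-1}$ and $(3/4)^5<1/4$ give
\[
p\,|X|^{-2}\le8(3/4)^k\le2^{3-6m}.
\]
Thus $\mu[F_{l,r}]\le2^{4m+4}\,2^{3-6m}$, which is (\ref{eq:spread}).

\emph{Step 3: The middle vector stays hidden.} Suppose that no event $F_{l,r}$ occurs. By induction on $r$, none of the layers $r+1,\dots,d-1-r$ is exposed after round $r$. In particular, layers $T+1$ and $T+2$ are not exposed after round $T$.

The transcript $\pi_T$ contains the vector $\hat x$ of decisions of the digit users in layer $T+2$. By Lemma \ref{lem:game}, success requires $\hat x=x_{T+2}$. Let $\nu'$ be obtained from $\mu$ by replacing $h_{T+1}$ and $h_{T+2}$ with independent uniform keys. Under $\nu'$, the vector $x_{T+2}$ is independent of $\pi_T$, so it equals $\hat x$ with probability at most $1/|X|$. By (\ref{eq:ratio}), the probability of a value of $(\boldsymbol x,\pi_T)$ under $\mu$ is $\psi_{T+1}(\pi_T)\psi_{T+2}(\pi_T)$ times that under $\nu'$. This factor is at most $2^{2m+2}$ when neither layer is exposed. Hence
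\[
\mu[\text{success}]\le Td\,2^{7-2m}+2^{2m+3-k}\le2^{-m},
\]
where we use $Td\le5T^2\le2^{m-8}$ and $k=15m$. Since $m=105bT$, the first claim follows.

For the second claim, stop a mechanism that always succeeds after $T-1$ slots. By the first claim, it has finished by then with probability at most $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:nopilot}}\label{pf:nopilot}

Use $\mu$ with $d=2$. As before, fix the random string and append a slot in which the decisions are announced, so that there are $T$ slots. By Lemma \ref{lem:game}, success requires the digit users of layer $2$ to announce $x_2$.

Fix $i\in\{1,\dots,k\}$. Since $x_1=(1,\dots,1)$, the entries of $h_1$ other than $h_{1,i}$ are jointly uniform and independent of $x_2$. Condition on them. In the runs where $(1,i)$ is never the speaker, its $bT$ control bits determine all other messages. These runs produce at most $2^{bT}$ different announcements, while $x_2$ is uniform on $X$. The probability that the mechanism succeeds and $(1,i)$ is never the speaker is thus at most $2^{bT}/|X|\le2^{1-k/2}$.

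In every run, at least $k-T\ge k/2$ digit users of layer $1$ are never the speaker. Summing over $i$ gives $\frac k2\,\mu[\text{success}]\le k\,2^{1-k/2}$. \qed

\subsection{Proof of Lemma \ref{lem:sort}}\label{pf:sort}

Consider two users with capacities $C,C'\in[0,2^{\beta+1})$. Put $t_e=\lfloor C/2^e\rfloor-\lfloor C'/2^e\rfloor$. Then $|t_e-(C-C')/2^e|<1$ and $t_{\beta+1}=0$. For any $e$, the base-station can test $t_e$ with bound $4$ after each of the two users sends a residue of $O(\Lambda)$ bits.

If $|t_0|\le1$, the test gives $C-C'$ exactly. Otherwise, a binary search with $O(\log\beta)$ tests finds an $e$ with $|t_e|\ge2$ and $|t_{e+1}|\le1$. Then $2^e<|C-C'|<2^{e+2}$. Moreover $|t_e|\le4$, so $t_e$ is known, and its sign is that of $C-C'$. One comparison thus takes $O(\Lambda^2)$ slots and also gives the required estimate of the difference.

Disjoint pairs can be compared in parallel. Batcher's network \cite{batcher} sorts $N$ items in $O(\log^2N)$ stages of disjoint comparisons. Two further stages compare all consecutive pairs. Each user also reports $\lfloor\log_2w_n\rfloor$. The total is $O(\Lambda^4)$ slots. \qed

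\subsection{Proof of Lemma \ref{lem:repair}}\label{pf:repair}

Suppose that nobody complains. If $A$ has a last member $i$, then $W=C_i-\sigma_i\le C_i$, and $C_i$ is the smallest capacity in $S\cup A$. If $A$ is empty, the capacity conditions are unchanged. Every rejected user has a threshold below $W$. So does every user of $\{1,\dots,j\}\setminus S$, because $W\ge w(S)$. Thus $(j',S\cup A)$ is a checkpoint.

Now let $n$ be the first user who complains. Then $\sigma_n\ge L_n-W\ge0$. The new set has weight
\[
W'=L_n-\sigma_n+w_n=C_n-\sigma_n.
\]
Since $\sigma_n\ge0$, we have $W'\le C_n$, which gives all the capacity conditions. Since $\sigma_n\le w_n$, we have $W'\ge L_n\ge W$. All users before $n$ who are outside the new set have thresholds below $W$, and hence below $W'$. The gap is at most $C_n-W'=\sigma_n$. \qed

\subsection{Proof of Lemma \ref{lem:one}}\label{pf:one}

\emph{Sketches.} For a positive $y$, let $e=\max\{0,\log_2\hat y-\tau-1\}$. Then $y/2^e\le2^{\tau+3}$, and $2^{e+1}\le\eta y$ whenever $e>0$. If $y=w_n$, user $n$ sends $\lceil y/2^e\rceil$, and we set $\tilde y=2^e\lceil y/2^e\rceil$. If $y=\Delta_n$, users $n$ and $n+1$ send $\lfloor C_n/2^e\rfloor$ and $\lfloor C_{n+1}/2^e\rfloor$ modulo $2^{\tau+4}$. The difference $t$ of these two integers lies in $[0,2^{\tau+3}]$, so the residues determine it. We set $\tilde y=t$ if $e=0$, and $\tilde y=2^e(t+1)$ otherwise. In all cases $y\le\tilde y\le(1+\eta)y$, and each user sends $O(\tau)$ bits.

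\emph{Admissibility.} Suppose that $v$ is obtained from $g$ by subtracting some of the numbers $w_i$ and $\Delta_i$, and $\tilde v$ by subtracting their estimates. Then $0\le v-\tilde v\le\eta(g-v)$. In particular,
\begin{equation}\label{eq:err}
\tilde v\le v,\qquad\text{and}\qquad v\le\tilde v+\eta g\ \text{ if }v\ge0.
\end{equation}
Let $g_n=C_n-w(S)-w(A_{<n})$, and let $\gamma_n$ be the value of $\gamma$ on reaching $n$. Then (\ref{eq:err}) applies to the pairs $(g_n,\gamma_n)$ and $(\sigma_n,\gamma_n-\tilde w_n)$.

An accepted user has $\sigma_n\ge\gamma_n-\tilde w_n\ge0$. A rejected user with $\sigma_n\ge0$ has $\sigma_n<\eta g$, and hence
\[
w_n=g_n-\sigma_n\ge\gamma_n-\sigma_n>\eta g>\sigma_n.
\]
The proposal is therefore admissible.

\emph{Progress.} If some user complains, the next gap is less than $\eta g$ by Lemma \ref{lem:repair}. If nobody complains and $j'<N$, then $\gamma_{j'+1}\le2\eta g$, so the next gap is at most $3\eta g$ by (\ref{eq:err}). If nobody complains and $j'=N$, the loop ends. The gap is an integer and is initially below $2^{\beta+1}$. Since $3\eta<2^{2-\tau}$, there are at most $\lceil(\beta+1)/(\tau-2)\rceil$ iterations, each of $O(1)$ slots. \qed

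\subsection{Proof of Lemma \ref{lem:two}}\label{pf:two}

Each user sends at most $4K$ residues, which gives the sketch size. A user is rejected only if $\sigma_n<0$ or $w_n$ is large. Thus
\begin{equation}\label{eq:rej}
\sigma_n<w_n\quad\text{for every rejected user.}
\end{equation}
After the final check, every accepted user has nonnegative slack. Hence the proposal is admissible.

Suppose that the proposal is truncated at $n_0$. This user was accepted with negative slack, so $w_{n_0}$ was small and $\sigma_{n_0}\le-4Kw_{n_0}$. Then $w(S\cup A_{<n_0})=L_{n_0}-\sigma_{n_0}>C_{n_0}$. By Lemma \ref{lem:repair}, all later checkpoints have at least this total weight. Any of them with index at least $n_0-1$ has gap at most $0$, so the loop ends without entering another block.

It follows that an iteration with no complaint either completes its block or ends the loop. We now show that, after an iteration with a complaint, the next iteration in the same block has none.

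Let $n$ be the first user who complains. It was rejected although $\sigma_n\ge0$, so no member of $Y$ was decisive. Every $y\in Y$ therefore satisfies
\begin{equation}\label{eq:iso}
y>\sigma_n\quad\text{or}\quad y\le\sigma_n/(4K).
\end{equation}
The next iteration starts from total weight $C_n-\sigma_n$. Let $A'$ be its accepted set. The slack of a user $i$ in that iteration is
\[
\sigma_i'=\sigma_n-(\Delta_n+\dots+\Delta_{i-1})-w(A'_{<i})-w_i.
\]
At most $2K$ numbers are subtracted, and each is zero or belongs to $Y$. If $\sigma_i'\ge0$, none of them exceeds $\sigma_n$, so by (\ref{eq:iso}) each is at most $\sigma_n/(4K)$. Then $\sigma_i'\ge\sigma_n/2\ge2Kw_i>w_i$, and $i$ is not rejected, by (\ref{eq:rej}). A user who complains is rejected and has nonnegative slack, so nobody complains.

Each of the $\lceil N/K\rceil$ blocks thus takes at most two iterations. An iteration takes $O(1)$ slots apart from the binary search, which takes $O(\log N)$ slots and occurs in at most one block. \qed

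\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

First suppose that no test errs. By Lemmas \ref{lem:repair}--\ref{lem:two}, the loop ends at a checkpoint with gap at most $0$, which gives a Nash equilibrium.

If $\beta\le N\Lambda$, use the leading-digit rule with $\tau=2+\lceil\sqrt{\beta b}\rceil$. The sketches and the loop take
\[
O(\tau/b+\beta/\tau+1)=O(\sqrt{\beta/b}+1)
\]
slots. Otherwise use the fingerprint rule with $K=\min\{N,\lceil\sqrt{Nb/\Lambda}\rceil\}$. They then take
\[
O(K\Lambda/b+N/K+\log N)=O(\sqrt{N\Lambda/b}+\Lambda)
\]
slots. Sorting adds $O(\Lambda^4)$ slots, so an error-free attempt meets the stated bound.

It remains to handle errors. Draw $q$ uniformly from the primes between $(N\beta)^c$ and $2(N\beta)^c$, where $c$ is a sufficiently large constant. There are $\Omega((N\beta)^c/\Lambda)$ such primes. The integers tested in an error-free attempt depend only on the game, and not on $q$. There are $(N\beta)^{O(1)}$ of them, each has $O(\beta+\log N)$ bits, and each is tested with a bound $J\le65N^2$. A test of $t$ errs only if $q$ divides one of the at most $2J+1$ nonzero numbers $t-t'$ with $|t'|\le J$. Each of these has $O(\beta+\log N)$ prime factors. The number of bad primes is therefore bounded by a fixed polynomial in $N\beta$. For large enough $c$, an attempt is error-free with probability at least $1/2$.

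The base-station abandons an attempt that exceeds the slot bound or produces inconsistent answers. Otherwise it verifies (\ref{eq:ne}) exactly in two slots, by measuring $w(S)$ and collecting one bit from each user. After any failure it restarts with a fresh prime. The output is always a Nash equilibrium, and the expected number of attempts is at most two. \qed

\end{document}
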